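# When Can a Closed-Form Path Be Optimal? A Classification on SE(3) and an Obstruction on Simple Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching on Lie groups replaces the geodesic of the loss by a closed-form substitute, on the understanding that the geodesic has no formula of its own. We determine when it has one. Of the 21-parameter family of left-invariant metrics on $\mathrm{SE}(3)$, exactly a five-parameter family has an elementary distance function, namely $\alpha|\omega|^2+\beta|v+\omega\times c|^2$. Its geodesic is the factorized path taken about the body point $c$. *No other elementary construction is the geodesic of any left-invariant metric on an open set of endpoint pairs.* On a noncompact simple group, such as $\mathrm{SL}(n,\mathbb R)$ or the Lorentz group, no left-invariant metric has an elementary distance. On a compact simple group such a metric must be bi-invariant or satisfy a resonance condition, which almost every metric fails. We assume nothing about the geodesic flow, which need not be integrable. The proofs rest on one principle: an elementary distance forces an algebraic function on the group, or the logarithm of one, to be additive along geodesics.

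## 1 Introduction

Riemannian flow matching is simulation-free when the geodesic between two points can be written down (Chen & Lipman, 2024). Anonymous (2026) compares three closed-form paths on $\mathrm{SE}(3)$ with the geodesic of the metric a loss induces. That paper shows that the factorized path is exact under isotropic blocks, and it derives two levels of correction for other metrics. It leaves a prior question untouched. When these three constructions fail, could a fourth be exact?

Known obstructions do not answer this. Non-integrability excludes only those metrics for which it has been proved. An explicit solution of the initial-value problem says little about the boundary-value problem. Wang & Lim (2026) rule out a formula on Stiefel manifolds, but for one metric whose geodesics are known explicitly. For most left-invariant metrics there is no explicit geodesic to start from.

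We work from the hypothetical formula instead. Table 1 lists the outcome.

| group | left-invariant metrics with an elementary distance |
|---|---|
| $\mathrm{SE}(3)$ | isotropic blocks about some body point, and no others |
| $\mathrm{SO}(3)$ | bi-invariant metrics, and no others |
| noncompact simple | none |
| compact simple | bi-invariant metrics, and at most a null set of resonant ones |

Table 1: The first three rows are complete classifications (Theorems 5 and 9).

The paper makes three contributions. **(i)** We show that an elementary distance produces a *clock*, a function that is additive along geodesics and is algebraic or has an algebraic exponential. **(ii)** We exclude clocks on simple groups, using the Weyl group and a spectral test at a single aligned direction. **(iii)** We complete the classification on $\mathrm{SE}(3)$, including every coupled and anisotropic metric.

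## 2 Preliminaries

**Groups and geodesics.** Let $G$ be the identity component of a real algebraic matrix group. Algebraic statements refer to its complexification. A left-invariant metric has Gram operator $M$. A body velocity $\xi$ has momentum $x=M\xi$ and energy $H(x)=\frac12\langle x,M^{-1}x\rangle$. The geodesic $g(x,t)$ leaving the identity with momentum $x$ solves

$$\dot g=g\,M^{-1}x(t),\qquad x(t)=\mathrm{Ad}^*_{g(x,t)}x .\tag{1}$$

Equivalently, $\dot\xi=\Lambda(\xi):=M^{-1}\mathrm{ad}^*_\xi(M\xi)$. A direction $u$ is *aligned* if $\Lambda(u)=0$, and $M$ is bi-invariant exactly when $\Lambda\equiv0$. The function $f=\frac12d(e,\cdot)^2$ is analytic off the cut locus.

**Closed forms.** A function is *elementary* if, on some open set, it is built from the matrix entries and complex constants by finitely many arithmetic operations, exponentials, logarithms and roots of polynomials. This admits inverse trigonometric functions, matrix exponentials and logarithms, spectral decompositions and case distinctions, nested to any finite depth. If the Riemannian logarithm is elementary, or the geodesic is elementary in its endpoint and parameter, then so is $f$. An obstruction for $f$ therefore covers all three.

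**Resonance.** For simple $G$, identify $\mathfrak g^*$ with $\mathfrak g$ by the Killing form, let $T$ be a maximal torus of $G_{\mathbb C}$ defined over $\mathbb R$, and put $\mathfrak s=\mathfrak t$. For $\mathrm{SE}(3)$, let $T=T_s\times T_u$ consist of the rotations about and translations along the third axis, and put $\mathfrak s=\{(je_3,\nu e_3)\}\subset\mathfrak g^*$. In the simple case we write $T_s=T$.

In both cases $T$ fixes $\mathfrak s$, a generic momentum is conjugate into $\mathfrak s$, and a generic group element is conjugate into $T$. Equation 1 becomes an algebraic vector field $X$ on $\mathcal P=G_{\mathbb C}\times\mathfrak s$,

$$\dot g=g\,M^{-1}\mathrm{Ad}^*_g\mu,\qquad\dot\mu=0,$$

which commutes with left translation by $T$. We call $M$ *resonant* if some rational first integral of $X$ is not $T$-invariant. Informally, the phase accumulated about the momentum axis is then locked to the motion in the body frame.

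## 3 Method

### 3.1 What a closed form leaves behind

A *clock* is a branch of a nonconstant function $\ell$ on $G$ such that $\ell$ or $e^\ell$ is algebraic and

$$\boxed{\ \ell\big(g(x,t)\big)=\int_0^t a\big(x(s)\big)\,ds\ }\tag{2}$$

for an algebraic function $a$, all $x$ in an open set, and all small $t>0$. The rotation angle, multiplied by $i$, is a clock for the bi-invariant metric on $\mathrm{SO}(3)$.

**Theorem 1 (A closed form forces a clock).** *Let $G$ be unimodular and $M$ not bi-invariant. If the distance is elementary, then $M$ has a clock.*

The proof is in Appendix A.2. It locates an innermost logarithm or exponential that the formula cannot do without. Between two times $s<t$ on a geodesic, that quantity is algebraic in data at $s$ and data at $t$. A lemma of Ax and Rosenlicht then forces the two times to separate.

A clock is also additive in directions that the geodesic fills only in the Zariski sense. For a subgroup $T'\subset T$, let $\mathfrak t'_x$ be the conjugate of its Lie algebra that fixes $x$.

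**Lemma 2 (Transport).** *Suppose a connected algebraic subgroup $T'\subset T$ fixes every rational first integral of $X$. Then every clock satisfies*

$$\ell\big(\exp(\zeta)\,g(x,t)\big)=\chi_x(\zeta)+\int_0^ta\big(x(s)\big)\,ds\tag{3}$$

*for small $\zeta\in\mathfrak t'_x$, where $\chi_x$ is linear and independent of $t$.*

*Proof.* We use facts (F2) and (F3) of Appendix A.1. For very general $x$, the Zariski closure $Z$ of the geodesic is invariant under left translation by $\exp\mathfrak t'_x$. The identity $X\ell=a(\mathrm{Ad}_g^*x)$ holds on the geodesic, hence locally on $Z$. Its right side is invariant under those translations, which commute with $X$, so $X(\zeta\ell)=0$. Thus $\zeta\ell$ is constant on the geodesic, hence locally on $Z$. Continuity gives the remaining $x$. □

### 3.2 When no clock exists

At $t=0$ the left side of equation 3 is evaluated at a generic point of $G$, provided $T'=T$. This nearly determines $\ell$, and the next orders in $t$ constrain $M$.

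**Proposition 3 (Non-resonant metrics).** *Let $M$ be non-resonant. On $\mathrm{SE}(3)$ it has no clock. On a simple group it has a clock only if it is bi-invariant, and the clock is then a class function.*

**Proposition 4 (Spectral test).** *Let $G$ be simple and $M$ resonant. If $u$ is aligned and $Mu$ is semisimple, then every eigenvalue of $\mathrm{ad}_u$ is a rational linear combination of the eigenvalues of $D\Lambda(u)$.*

Both are proved in Appendices A.3 and A.4. One direction $u$ suffices for the test because the Weyl group turns one resonance into a spanning set of them.

**Theorem 5 (Simple groups).** *Let $G$ be simple.* ***(i)*** *If $G$ is noncompact, no left-invariant metric has an elementary distance.* ***(ii)*** *If $G$ is compact, a metric with an elementary distance is bi-invariant or resonant, and each line $\{M^{-1}+cI\}$ contains at most countably many resonant metrics.* ***(iii)*** *On $\mathrm{SO}(3)$ no metric is resonant, so only the bi-invariant ones have an elementary distance.*

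*Proof.* Theorem 1 and Proposition 3 give the alternative in (ii) for every simple $G$.

(i) There is no bi-invariant metric, so we need only exclude resonance. Take a regular element of a maximal split abelian subspace $\mathfrak a$. Its real adjoint orbit is closed, so $H$ attains a minimum on it at some $x$. Conjugate $\mathfrak a$ so that $x\in\mathfrak a$. Then $u=M^{-1}x$ is aligned and lies in the centralizer $\mathfrak m\oplus\mathfrak a$ of $x$, where $\mathfrak m$ is compact.

The linearization of $\dot x=[x,M^{-1}x]$ at $x$ is conjugate to $D\Lambda(u)$. On the tangent space to the orbit it is Hamiltonian with a semidefinite Hessian, so its spectrum there is imaginary. On the quotient it acts as $-\mathrm{ad}_u$ on $\mathfrak m\oplus\mathfrak a$, again with imaginary spectrum. However, $\langle x,u\rangle=2H>0$, so $u$ has a nonzero component in $\mathfrak a$. Hence $\mathrm{ad}_u$ has an eigenvalue with nonzero real part, and the test fails.

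(ii) Take an eigenvector $x$ of $M^{-1}$, with eigenvalue $\lambda$. The linearization at $x$ does not depend on $c$, while $u=(\lambda+c)x$. The test can therefore hold for only countably many $c$.

(iii) Take the middle principal axis, with moments $J_1\le J_2\le J_3$. The eigenvalues of $D\Lambda(u)$ are $0$ and $\pm|u|\sqrt{(J_2-J_1)(J_3-J_2)/(J_1J_3)}$, which are real. Those of $\mathrm{ad}_u$ include $i|u|$. □

### 3.3 The classification on SE(3)

Write poses as $(R,q)$, body velocities as $(\omega,v)$, and body momenta as $(m,p)$. Every left-invariant metric is uniquely of the form

$$\|\xi\|^2=\omega\cdot J\omega+(v+B\omega)\cdot C^{-1}(v+B\omega),\tag{4}$$

with $J$ and $C$ symmetric positive definite. Moving the body origin is an algebraic automorphism that adds an arbitrary skew matrix to $B$. In the three lemmas below we therefore take $B$ symmetric. With $K=2B-(\operatorname{tr}B)I$, the geodesic equations are

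$$J\dot\omega=(J\omega+Kp)\times\omega+p\times Cp,\qquad\dot p=p\times\omega,\qquad v=Cp-B\omega .\tag{5}$$

The spatial momentum $P=Rp$ is constant. At $p=0$ the rotation is a geodesic of $(\mathrm{SO}(3),J)$, which we call the *free top*. We call the metric *split* if $B=0$ and $C$ is scalar.

Split metrics are resonant, so resonance cannot be excluded here. The following lemmas, proved in Appendix A.5, deal with it.

**Lemma 6 (What resonance allows).** ***(i)*** *The group $T_u$ fixes every rational first integral of $X$.* ***(ii)*** *If $M$ is resonant, then $B$ has zero diagonal in some orthonormal eigenframe of $J$, and $B=0$ if $J$ is scalar.*

**Lemma 7 (Clocks are affine in the translation).** *If $M$ is resonant and not split, every clock has the form $\ell_0(R)+n(R)\cdot q$.*

**Lemma 8 (An affine clock splits the metric).** *If $M$ is resonant and has a clock of that form, then $M$ is split.*

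**Theorem 9 (Classification).** *For a left-invariant metric on $\mathrm{SE}(3)$, the following are equivalent:* ***(a)*** *the distance is elementary;* ***(b)*** *the geodesic between two poses is elementary;* ***(c)*** *for some $\alpha,\beta>0$ and $c\in\mathbb R^3$,*

$$\boxed{\ \|(\omega,v)\|^2=\alpha|\omega|^2+\beta\,|v+\omega\times c|^2 .\ }\tag{6}$$

*Proof.* Under (c) the metric is a Riemannian product in the coordinates $(R,\,q+Rc)$. The geodesic has rotation $R_0\exp(\tau\log R_0^\top R_1)$ and moves $q+Rc$ linearly. This gives (b), which gives (a).

Assume (a), and move the origin so that $B$ is symmetric. The group is unimodular and has no bi-invariant metric, so Theorem 1 provides a clock. By Proposition 3 the metric is resonant. If it were not split, Lemmas 7 and 8 would contradict each other. Hence it is split, and $f=f_J(R)+\frac\beta2|q|^2$, where $f_J$ belongs to the free top. Fixing a generic $q$ shows that $f_J$ is elementary, so $J$ is scalar by Theorem 5(iii). Restoring the origin gives equation 6. □

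## 4 Related Work

**Conditional paths and rigid-body metrics.** The geodesics of the product metric are classical (Park, 1995), and no Riemannian metric has all screw motions as geodesics (Žefran et al., 1999). Sherry & Smets (2025) build flow matching on exponential curves. Anonymous (2026), our starting point, decides when the factorized path is a geodesic. The optimality results among these concern a specified construction. Theorem 9 ranges over all elementary constructions and all left-invariant metrics.

**Non-existence of formulas.** The closest result is that of Wang & Lim (2026). They show that the logarithm, distance and midpoint on the Stiefel manifold $V(k,n)$ are not elementary for $2\le k\le n-2$, by specializing to an explicit family of endpoints. Our argument needs no description of the geodesics. Its algebraic tool is due to Ax (1971) and Rosenlicht (1976). The use of differentials to exclude explicit solutions goes back to Rosenlicht (1969), and the descent from an elementary tower to a subfield follows Rosenlicht & Singer (1977).

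**Integrability and phases.** Equations 5 are Kirchhoff's equations, which are non-integrable for generic coefficients (Kozlov & Onishchenko, 1982). Theorem 9 also covers the integrable cases, without needing a list of them. The phase about the momentum axis is the one computed for the free top by Montgomery (1991). Proposition 4 and Lemma 6(ii) adapt two classical methods of Poincaré, resonance at an equilibrium and expansion in a small parameter (see Kozlov, 1996).

## 5 Consequences for Losses in Use

**The criterion is read from the Gram operator.** In equation 4, a closed form exists exactly when $J$ and $C$ are scalar and $B$ is skew. Anisotropic per-coordinate weights within either block therefore exclude one.

**Corrections cannot terminate.** The corrected paths of Anonymous (2026) are elementary, and so is any finite continuation of that scheme. Outside equation 6, no finite level is exact on an open set of endpoint pairs.

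**Point losses.** Consider $\lambda|\omega|^2+\sum_iw_i|v+\omega\times b_i|^2$ with weights $w_i>0$. Let $c$ be the weighted centroid and $S=\sum_iw_i(b_i-c)(b_i-c)^\top$. Then $B$ is skew, $C$ is scalar, and $J=(\lambda+\operatorname{tr}S)I-S$. A closed form exists exactly when $S$ is scalar. An equally weighted regular tetrahedron qualifies. Three distinct atoms never do, whatever the weights or the origin. This covers the constant metric induced by the backbone template of FrameFlow (Yim et al., 2023).

## 6 Conclusion

On $\mathrm{SE}(3)$ the factorized path, taken about a suitable body point, is the only elementary geodesic interpolation of a left-invariant metric. On noncompact simple groups there is none. Two questions remain. We do not know whether a compact simple group of rank at least two carries any resonant metric, so Theorem 5(ii) is not a full classification. We also do not treat formulas that use elliptic or other non-elementary functions.

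## A Derivations and Proofs

### A.1 Standing facts

*Very general* means outside a countable union of proper algebraic subsets.

**(F1)** (Ax, 1971; Rosenlicht, 1976.) Let $\mathbb C\subset k\subset E$ be fields, and let $c_1,\dots,c_r\in\mathbb C$ be linearly independent over $\mathbb Q$. If $dw=\sum_ic_i\,du_i/u_i$ in the module of differentials $\Omega_{E/k}$, then $w$ and all the $u_i$ are algebraic over $k$.

**(F2)** (Bonnet, 2006.) For an algebraic vector field on an irreducible complex variety, there is a rational map, constant on trajectories, such that the Zariski closure of a very general trajectory is the closure of a fibre. Hence a connected group that fixes all rational first integrals preserves these closures.

**(F3)** Let a branch of an algebraic function be analytic near a smooth point of an irreducible variety. If it vanishes on a Zariski dense set, it vanishes identically. Indeed, otherwise its zeros would lie among those of the constant term of its minimal polynomial.

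**(F4)** If a torus acts generically freely, the function field is generated over the invariants by algebraically independent eigenfunctions $z_i$ (Hilbert's Theorem 90). A vector field commuting with the torus acts term by term on iterated Laurent series in the $z_i$. So each term of a first integral is a first integral.

### A.2 Theorem 1, in full

Let $\mathcal K$ be the field of rational functions on $G$, and let $\mathcal L$ be generated over $\mathcal K$ by $f$ and all its derivatives. The complement of the cut locus is connected, so $\mathcal L$ is the same differential field on every open subset of it.

**The distance is not algebraic.** Suppose it were. The differential $df$ gives $x$ as an algebraic function of $g(x,1)$. Then $g(x,t)=g(tx,1)$ and $x(t)$ are algebraic in $t$ for generic $x$. Being bounded, $x(t)$ converges as $t\to\infty$. By unimodularity its flow preserves volume on the compact sets $\{H\le h\}$, so almost every $x$ is recurrent. Hence $x(t)$ is constant and $\Lambda\equiv0$, contrary to hypothesis.

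**The innermost transcendental.** Since $f$ is elementary, there are functions $\theta_1,\dots,\theta_N$ and $z_j=e^{\theta_j}$ as follows. Let $E_j$ be the algebraic closure of $\mathcal K(\theta_i,z_i:i\le j)$. Then exactly one of $\theta_j,z_j$ lies in $E_{j-1}$, and $\mathcal L\subset E:=E_N$.

In $\Omega_{E/\mathcal K}$ put $\eta_j=d\theta_j-dz_j/z_j$. By induction, $\eta_1,\dots,\eta_j$ is a basis of the span of $dE_j$. Each coordinate derivation $\partial$ of $G$ acts on $\Omega_{E/\mathcal K}$ by $\partial(b\,db')=\partial b\,db'+b\,d\partial b'$, and $\partial\eta_j=0$.

The span $\mathcal N$ of $d\mathcal L$ is nonzero, since $f$ is not algebraic, and it is stable under every $\partial$. The coefficients of its reduced echelon basis with respect to the $\eta_j$ are therefore constants. So $\mathcal N$ is spanned by forms $c\cdot\eta$ with $c\in\mathbb C^N$.

Write each such $c$ as $\sum_kc_kr_k$, with $r_k\in\mathbb Z^N$ and the $c_k$ independent over $\mathbb Q$. Put $u_k=z^{r_k}$ and $w=c\cdot\theta$. The form $c\cdot\eta$ vanishes in $\Omega_{E/\mathcal L}$, so by (F1) the functions $w$ and $u_k$ are algebraic over $\mathcal L$. As functions on $G$ they satisfy

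$$\partial w=\sum_kc_k\,\partial u_k/u_k\qquad\text{for every }\partial.\tag{7}$$

Let $V$ be the rational span of all the $r_k$, over all $c$. For integral $r\in V$, the differential $dz^r/z^r$ lies in $\mathcal N$, hence in the span of $V\cdot\eta$. So does $d(r\cdot\theta)=r\cdot\eta+dz^r/z^r$.

Choose $r\neq0$ with its last nonzero index $j$ as small as possible. Then the span of $V\cdot\eta$ meets that of $dE_{j-1}$ only in zero. One of $r\cdot\theta$ and $z^r$ lies in $E_{j-1}$, so its differential vanishes. Thus $\ell=r\cdot\theta$ is nonconstant, $\ell$ or $e^\ell$ is algebraic over $\mathcal K$, and $\ell$ is a rational combination of the functions $\log u_k$. It remains to prove equation 2 for each $\log u_k$.

**Normalization at the identity.** Take branches near $e$ and pull them back by $(x,\tau)\mapsto g(x,\tau)$. Elements of $\mathcal L$ become Laurent series in $\tau$ with coefficients rational in $x$. Near a generic $x$, the functions $w$ and $u_k$ are therefore convergent Puiseux series with algebraic coefficients.

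Let $b_k(x)\tau^{e_k}$ be the leading term of $u_k$. The coefficient of $\tau^{-1}$ in equation 7, with $\partial=\partial_\tau$, gives $\sum c_ke_k=0$, so every $e_k=0$. The coefficient of $\tau^0$ in the $x$-derivatives shows that $\sum c_k\,db_k/b_k$ is the differential of an algebraic function. By (F1) the $b_k$ are constants, and we rescale them to $1$.

**Separation of the two times.** Fix a very general $x$, and for small $s<t$ set

$$g_{st}=g(x,s)^{-1}g(x,t)=g\big(x(s),t-s\big).$$

Differentiate this identity in $x$ and use the inverse function theorem. Every derivative of $f$ at $g_{st}$ is then rational in $s$, $t$ and finitely many $x$-derivatives of $g(x,s)$ and $g(x,t)$. So for generic fixed $t$, the functions $s\mapsto u_k(g_{st})$ and $s\mapsto w(g_{st})$ are algebraic over a finitely generated field $F$ of functions of $s$, and $F$ does not depend on $t$.

Let $\mathcal M$ be the field of meromorphic functions of $s$ on a small interval, and let $t$ range over a later interval. In $\Omega_{\mathcal M/\mathbb C}$ the forms

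$$\varpi_t=\sum_kc_k\,\frac{du_k(g_{st})}{u_k(g_{st})}-dw(g_{st})$$

lie in the finite-dimensional $\mathcal M$-span of $dF$. By equation 7, $\partial_s\varpi_t=0$. Applying $\partial_s$ to a shortest linear relation among them, with one coefficient equal to $1$, shows that its coefficients are constant. So the $\varpi_t$ span a finite-dimensional space over $\mathbb C$.

By (F1), the map $\mathbb C\otimes_{\mathbb Z}(\mathcal M^\times/\mathbb C^\times)\to\Omega_{\mathcal M/\mathbb C}/d\mathcal M$ sending $c\otimes u$ to $c\,du/u$ is injective. The tensors $\sum_kc_k\otimes u_k(g_{st})$ therefore lie in $\mathbb C\otimes\Gamma$ for one finitely generated group $\Gamma$. Since the $c_k$ are independent over $\mathbb Q$, each $u_k(g_{st})$ lies in the countable set $\mathbb Q\otimes\Gamma$.

Thus, as $t$ varies, $\partial_s\log u_k(g_{st})$ runs through countably many functions of $s$. It is analytic in $t$, so $\partial_t\partial_s\log u_k(g_{st})=0$. Hence $\partial_t\log u_k(g_{st})$ does not depend on $s$. Letting $s\uparrow t$ identifies it with $a_k(x(t))$, where $a_k$ is the coefficient of $\tau$ in the series of $u_k$. Integrating gives equation 2. □

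### A.3 Proposition 3, in full

**A second-order formula.** Let $\zeta\in\mathfrak t_s$ be generic, and let $g(t)$ be a curve from $e$ with velocity $\xi$. Decompose $\xi=\xi_0+\xi_\perp$, with $\xi_\perp=\sum_\alpha\xi_\alpha$, into weight spaces of $T_s$. Conjugate $e^\zeta g(t)$ by $e^{t\eta}$, where $(\mathrm{Ad}_{e^{-\zeta}}-1)\eta=\xi_\perp$. This removes $\xi_\perp$ at first order. By the Baker–Campbell–Hausdorff formula, the part of the second-order term that has weight zero and depends on $\zeta$ is that of $\frac12[\xi_\perp,\mathrm{Ad}_{e^{-\zeta}}\eta]$. So $e^\zeta g(t)$ is conjugate to the exponential of

$$\zeta+t\xi_0+t^2\zeta_2+\frac{t^2}2\sum_{\alpha>0}\coth\frac{\alpha(\zeta)}2\,[\xi_\alpha,\xi_{-\alpha}]+O(t^3),$$

with $\zeta_2\in\mathfrak t$ independent of $\zeta$.

For $\chi\in\mathfrak t^*$, let $\hat\chi$ be the local class function with $\hat\chi(e^\zeta)=\chi(\zeta)$. The functions $\coth(\alpha/2)$ and $1$ are linearly independent. Hence, if $\hat\chi(e^\zeta g(t))-\chi(\zeta)$ is independent of $\zeta\in\mathfrak t_s$, then

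$$\chi\big([\xi_\alpha,\xi_{-\alpha}]\big)=0\quad\text{for every }\alpha.\tag{8}$$

**A clock gives equation 8.** Apply Lemma 2 with $T'=T$. The right side of equation 3 is holomorphic for all $\zeta$ and all small $t$, including $t=0$. It, or its exponential, continues to satisfy the algebraic equation of $\ell$, or of $e^\ell$. Since the conjugates of $T$ are dense, equation 3 holds for a branch of $\ell$ near a generic $e^\zeta$. In particular $\ell(e^\zeta)=\chi_x(\zeta)$.

Suppose $e^\ell$ is algebraic. Then $e^{\chi_x}$ is algebraic on $T$, so $\chi_x$ vanishes on $\mathfrak t_u$ and is a rational weight of $T_s$. By continuity it is a fixed weight $\chi\ne0$. So $\ell=\hat\chi$, and equation 8 holds for $\xi=M^{-1}x$, decomposed under the stabilizer of $x$.

Suppose $\ell$ is algebraic. Then $\chi_x$ vanishes on $\mathfrak t_s$, which for simple $G$ makes $\ell$ zero. On $\mathrm{SE}(3)$, let $\chi$ be the coordinate on $\mathfrak t_u$, so that $\hat\chi$ is the shift of a rigid motion along its screw axis. Then $\ell=\psi\hat\chi$, where $\psi$ is a nonzero algebraic function of that axis. So equation 3 continues to pure rotations $e^\zeta$ about generic axes. Multiply $g(x,t)$ on the left by the axial translation that cancels the integral. The resulting curve $\tilde g$ has the same $\xi_\perp$, and $\hat\chi(e^\zeta\tilde g(t))=0$ for $\zeta\in\mathfrak t_s$. Again equation 8 holds.

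**Simple groups.** For a root $\alpha$ not orthogonal to $\chi$, equation 8 makes $\xi_\alpha$ or $\xi_{-\alpha}$ vanish identically on the irreducible variety $\mathcal P$. The normalizer of $T$ acts on $\mathcal P$ and permutes these functions. Each Weyl orbit of roots spans, so it contains a root not orthogonal to $\chi$. Hence every $\xi_\alpha$ vanishes. If $\mathfrak g_{\mathbb C}$ has two simple factors, this argument treats one and complex conjugation treats the other. Thus $[x,M^{-1}x]=0$ for all $x$, and $M$ is bi-invariant.

**The group $\mathrm{SE}(3)$.** Let $\perp$ denote projection orthogonal to $p$. The axis of $x=(m,p)$ passes through $c=p\times m/|p|^2$. In the first case equation 8 says $|\omega_\perp|^2=0$, which is false for generic $x$. In the second it says

$$0=\omega_\perp\cdot(v+\omega\times c)=\omega_\perp\cdot v-\frac{(\omega\cdot p)(\omega_\perp\cdot m_\perp)}{|p|^2}.$$

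The right side is unbounded as $p\to0$ along a generic ray, so this is false too. □

### A.4 Proposition 4, in full

The weights of those rational first integrals that are $T$-eigenfunctions form a group. It is nonzero by (F4), and it is invariant under the Weyl group and complex conjugation. It therefore spans the rational character space.

Put $x=Mu$. Since $x$ and $u$ commute, we may choose $T$ inside a Borel subgroup whose algebra $\mathfrak b$ contains both. Let $U$ be its unipotent radical. The field $X$ is defined on the smooth variety $Y=U\backslash(G_{\mathbb C}\times\mathfrak b)$, which is birational to $\mathcal P$. This is a principal $T$-bundle over the Grothendieck–Springer variety $\tilde{\mathfrak g}$ of pairs consisting of a Borel subalgebra and an element of it. The point $o=(\mathfrak b,x)$ is an equilibrium.

Let $F$ be a first integral of weight $\chi$. In a local trivialization write $F=z\varphi$, where $z$ is a regular nonvanishing function of weight $\chi$ and $\varphi$ is rational on $\tilde{\mathfrak g}$. Then $Xz=\kappa z$ with $\kappa(o)=\chi(u)$, and $X\varphi=-\kappa\varphi$. The ratio of the lowest-order terms at $o$ of the numerator and denominator of $\varphi$ is a rational eigenfunction of the linearized field, with eigenvalue $-\chi(u)$. So $\chi(u)$ is an integer combination of the eigenvalues of that field.

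These eigenvalues all occur in $D\Lambda(u)$. Indeed, the differential of $\tilde{\mathfrak g}\to\mathfrak g_{\mathbb C}$ intertwines the linearized field with $y\mapsto[y,u]+[x,M^{-1}y]$, which is conjugate to $D\Lambda(u)$. The kernel of the differential is $\mathfrak g_x/(\mathfrak b\cap\mathfrak g_x)$, where $\mathfrak g_x$ is the centralizer, and the field acts there by $-\mathrm{ad}_u$. The displayed map also acts by $-\mathrm{ad}_u$ on $\mathfrak g/[\mathfrak g,x]\cong\mathfrak g_x$.

Finally, the nonzero eigenvalues of $\mathrm{ad}_u$ are values of roots, and each root is a rational combination of the weights $\chi$. □

### A.5 The three lemmas on SE(3)

The functions $(R,m,\nu,q_3)$ are birational coordinates on $\mathcal P$, and $p=\nu R^\top e_3$. For fixed $\nu$, the pair $(R,m)\in T^*\mathrm{SO}(3)$ follows the Hamiltonian

$$H=H_0+\nu H_1+\nu^2H_2,\qquad H_0=\tfrac12m\cdot J^{-1}m,\qquad H_1=-J^{-1}m\cdot BR^\top e_3 .$$

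**Proof of Lemma 6(i).** Let $c_0$ be the least eigenvalue of $C$. On the invariant open set $H<(c_0/2+\varepsilon)\nu^2$ we have $|\omega|=O(\sqrt\varepsilon\,|\nu|)$. For small $\varepsilon$ this gives $\nu\dot q_3=p\cdot Cp-p\cdot B\omega\ge c_0\nu^2/2$, so $|q_3|\to\infty$.

If a rational first integral depended on $q_3$, then along a generic trajectory $q_3$ would satisfy a polynomial equation with coefficients polynomial in $(R,m)$, the leading one nonzero at the initial point. By Poincaré recurrence, $q_3$ would stay bounded along a sequence of times tending to infinity. This is a contradiction. □

**Proof of Lemma 6(ii).** Rotation about $e_3$ is generated by $j=e_3\cdot Rm$. By (i) and (F4) there is a first integral $F(R,m,\nu)$ with $\{F,j\}=\kappa F$ and $\kappa\ne0$. After multiplying by a power of $\nu$, write $F=F_0+\nu F_1+\cdots$ with $F_0\ne0$. Then

$$\{F_0,H_0\}=0,\qquad\{F_1/F_0,H_0\}+\{\log F_0,H_1\}=0 .$$

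The function $\rho=|m|$ generates rotation about the angular momentum, an algebraic circle action on a double cover. Its invariants are the functions of $m$, $Rm$ and $\rho$. The free top is non-resonant by Theorem 5(iii), so $F_0$ is invariant.

Take the weight-zero Laurent term of the second identity for this action. That of $H_1$ is $-jb/\rho^2$, where $b=J^{-1}m\cdot Bm$. For a rational invariant $\Phi$ we obtain

$$\rho^2\{\Phi,H_0\}=\kappa b+j\{\log F_0,b\}.$$

Brackets with $H_0$ and with $b$ annihilate $Rm$. So we may expand in $j$, keeping $m$ and $(Rm)_1+i(Rm)_2$ fixed, and $\{\log F_0,b\}$ has no pole at $j=0$. The constant term shows that $b$ is the time derivative, along the free top, of a rational function of $(m,\rho)$. On a generic closed orbit of $m$ that function has no poles, because its derivative is bounded. So $b$ has mean zero on such orbits.

If $J$ is scalar, the orbits are points, so $b\equiv0$ and $B=0$. Otherwise, shrinking orbits to an extreme axis with a simple eigenvalue shows that the corresponding diagonal entry of $B$ vanishes. For three distinct eigenvalues, orbits approaching the separatrix spend almost all their time near the middle axis, which gives the last entry. For a double eigenvalue, circles approaching the equator show that $B$ has zero trace on the eigenplane. A rotation of the frame in that plane then makes both entries zero. □

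**Proof of Lemma 7.** For $R$ near $I$, the function $f(R,\cdot)$ has a nondegenerate minimum $q_0(R)$. Let $\Gamma(R)$ be the inverse of its Hessian there.

*Step 1: if $\Gamma(R)$ has distinct eigenvalues for generic $R$, then $\ell$ is affine in $q$.* Fix a generic $R$. By Lemmas 2 and 6(i), $\ell$ is affine along the lines $q+sP(q)$, where $P=\nabla_qf$. This identity continues analytically to a neighbourhood of $q_0$.

Suppose the algebraic function $\mathrm{Hess}_q\ell$ is not zero. Put $q=q_0+\varepsilon y$, and let $N(y)\ne0$ be its leading Puiseux coefficient in $\varepsilon$. Locally $N$ is the Hessian of a function $\ell_*$. Since $P=\varepsilon\Gamma^{-1}y+O(\varepsilon^2)$, the function $\ell_*$ is affine along the lines $y+s\Gamma^{-1}y$. Equivalently, the form $N(y)$ vanishes on $(\Gamma+s)^{-1}y$ for all $s$. In an eigenbasis of $\Gamma$,

$$\sum_{i,k}\frac{N_{ik}\,y_iy_k}{(\gamma_i+s)(\gamma_k+s)}=0 .$$

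The double poles give $N_{ii}=0$, so $\ell_*$ is affine in each coordinate separately. Thus $N_{12}=ky_3+k_3$, and cyclically, for constants $k,k_1,k_2,k_3$. The simple poles give

$$\frac{N_{12}y_1y_2}{\gamma_1-\gamma_2}=\frac{N_{23}y_2y_3}{\gamma_2-\gamma_3}=\frac{N_{31}y_3y_1}{\gamma_3-\gamma_1}.$$

Comparing monomials gives $k_i=0$. It also gives $k=0$, since three nonzero denominators with sum zero cannot be equal. So $N=0$, a contradiction.

*Step 2: an expansion of $\Gamma$.* Let $R$ be reached by the free top in a short time $t$, with velocity $\omega$ at the midpoint. Minimize the action minus $P\cdot q$ over curves with these end rotations. Eliminating $v$ leaves the Lagrangian $\frac12\omega\cdot J\omega+p\cdot B\omega-\frac12p\cdot Cp$, with $p=R(s)^\top P$. The part of the minimum that is quadratic in $P$ is $-\frac t2P\cdot\Gamma P$.

The term linear in $P$ exerts the torque $Kp\times\omega$ of equation 5. To leading order, a torque $\sigma$ lowers the minimum by $t^3\sigma\cdot J^{-1}\sigma/24$. In the frame of the midpoint, therefore,

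$$P\cdot\Gamma P=\frac1t\int_{-t/2}^{t/2}p\cdot Cp\,ds+\frac{t^2}{12}\,Q(KP)+O(t^3),\tag{9}$$

where

$$Q(w)=(w\times\omega)\cdot J^{-1}(w\times\omega)=\frac{(w\cdot Jw)(\omega\cdot J\omega)-(\omega\cdot Jw)^2}{\det J}.$$

*Step 3: the eigenvalues are distinct for some $\omega$ and small $t$.* This suffices, since the discriminant is analytic in $R$. By Lemma 6(ii), $K=2B$ has zero diagonal in an eigenframe of $J$, and $K=0$ if $J$ is scalar. If $C$ has distinct eigenvalues, the claim follows from $\Gamma\to C$.

Suppose $C=cI+c'ee^\top$ with $|e|=1$ and $c'\neq0$. By equation 9, the two eigenvalues near $c$ split at order $t^2$ according to the form $c'(\omega\cdot(e\times P))^2+Q(KP)$ on $e^\perp$. Assume this form is scalar for every $\omega$. Evaluate it on a complex vector $y\neq0$ in $e^\perp$ with $y\cdot y=0$, so that $e\times y=\pm iy$. We get $Q(Ky)=c'(\omega\cdot y)^2$ for all $\omega$.

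Since $J$ has rank three, this forces $Ky\cdot JKy=0$ and then $JKy=\kappa y$ with $\kappa\ne0$. Pairing $Ky=\kappa J^{-1}y$ with $\bar y$ shows that $\kappa$ is real. Hence $K=\kappa J^{-1}+\kappa'ee^\top$, and the form $J^{-1}$ is scalar on $e^\perp$. The zero diagonal of $K$ makes all three coordinates of $e$ nonzero in the eigenframe. But $K\ne0$, so $J$ is not scalar, and a plane on which $J^{-1}$ is scalar then contains a middle axis of that frame. This is a contradiction.

Suppose finally that $C$ is scalar. The splitting is governed by $Q(KP)$ on $\mathbb R^3$. The metric is not split, so $K\ne0$, and its zero diagonal gives it rank at least two.

If the rank is two, the form has rank one for nonzero $\omega\in\operatorname{im}K$ and rank two for nearby $\omega\notin\operatorname{im}K$. There its eigenvalues are distinct.

If the rank is three, put $S=KJK$, with eigenvalues $s_1,s_2,s_3$, and take $\omega=Kz$ for a unit eigenvector $z$ belonging to $s_1$. The eigenvalues of the form are proportional to $0,s_2,s_3$. They are distinct for some labelling unless $S$ is scalar. In that case $J$ is a multiple of $K^{-2}$ and commutes with $K$. An axis with a simple eigenvalue of $J$ is then an eigenvector of $K$, with eigenvalue zero by the zero diagonal. This contradicts rank three. □

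**Proof of Lemma 8.** The Taylor coefficients of $R(t)$ are polynomial in $(\omega,p)$, and $\ell_0$ and $n$ branch only as functions of $R$. For generic $\omega$, the identities below therefore hold for every $p$, including $p=0$.

*The case $n=0$.* Setting $p=0$ shows that $\ell_0$ is a clock of the free top. By Theorem 5(iii) and Proposition 3, $J=\alpha I$ and $\ell_0$ is a multiple of the rotation angle. Lemma 6(ii) gives $B=0$, so $\alpha\dot\omega=p\times Cp$. The angle is additive along $R(t)$, so equality in the triangle inequality makes $\dot\omega$ parallel to $\omega$. As $\omega$ varies, this forces $p\times Cp=0$ for all $p$. So $C$ is scalar.

*The case $n\neq0$.* Lemma 2 says that $n(R(t))\cdot p(0)$ is independent of $t$. By equation 2, the function $\ell(g(x,s)^{-1}g)-\ell(g)$ is constant on the geodesic beyond time $s$, hence locally on its Zariski closure. Differentiating along $T_u$ gives

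$$n\big(R(s)^\top R(t)\big)\cdot p(s)=n\big(R(t)\big)\cdot p(0).$$

Take the terms linear in $p$ in these two statements. Along the free top they read

$$n\big(R(t)\big)=n_0\big(\omega(0)\big),\qquad R(s)\,n_0\big(\omega(s)\big)=n_0\big(\omega(0)\big),$$

for a nonzero algebraic function $n_0$. Both identities extend to the Zariski closure of a very general trajectory. By non-resonance of the free top, that closure is invariant under left rotations about $J\omega(0)$, and these do not change $\omega(s)$.

The second identity therefore gives $n_0(\omega)\parallel J\omega$. So $n(R)$ determines the direction of the initial momentum of the geodesic reaching $R$. By the first identity, $n$ is constant along the orbit of $R(t)$ under those rotations. That orbit thus runs along the geodesic, and $\omega\parallel J\omega$. Hence $J=\alpha I$, the vector $n(R)$ is parallel to $\log R$, and $B=0$ by Lemma 6(ii).

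Now take $p(0)\perp\omega(0)$. Then $n_0\cdot p(0)=0$, so $p(0)\cdot\log R(t)$ vanishes identically. We have

$$\log R(t)=t\omega+\tfrac{t^2}2\dot\omega+t^3\big(\tfrac16\ddot\omega+\tfrac1{12}\omega\times\dot\omega\big)+O(t^4).$$

Equation 5 gives $p\cdot\dot\omega\equiv0$, whence $p\cdot\ddot\omega=-p\cdot(\omega\times\dot\omega)$. The coefficient of $t^3$ then yields $p\cdot(\omega\times\dot\omega)=0$ for all $\omega\perp p$. The vector $\dot\omega=p\times Cp/\alpha$ is orthogonal to $p$ and independent of $\omega$, so it vanishes. Hence $C$ is scalar and the metric is split. □
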